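# Between the Ball and the Box

Claude

*Autonomous unpublished manuscript*

### The Sharp Width of Every Circuit in Superposition

**Abstract.** How many dimensions does a given threshold circuit need when its wires are stored in a random dictionary? Sharp answers were known for three families of gates in one layer. We find the sharp reliability threshold for arbitrary wiring and depth. Fan-in and weights are unrestricted for Gaussian dictionaries. For finitely many gate types, the threshold is the same for every sub-Gaussian entry law and is given by an explicit entropy formula.

The main step is a theorem about all Gaussian processes. A single union bound over sets of coordinates determines the expected supremum and all upper quantiles, with leading constant one and an additive error proportional to the $\ell_1$ radius of the index set. As a consequence, Talagrand's subgaussian comparison holds with constant one, up to a multiple of the Bernoulli supremum.

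**Keywords:** computation in superposition, threshold circuits, sharp thresholds, Gaussian suprema, selector processes, generalized random energy model

## 1 Introduction

A circuit in superposition stores its wires as directions in $\mathbb R^d$, and every gate reads the sum of the active directions. Each read suffers interference, and gates that share wires suffer it together. How large must $d$ be for all gates of a given circuit to be correct at once?

For one layer and a Gaussian dictionary, Li et al. (2026) reduced this question to the supremum
$$\Gamma(T)=\mathbb E\max_{t\in T}\langle t,G\rangle,\qquad G\sim N(0,I_m),$$
where $T$ lists the weight vectors of the gates divided by their signed margins. They evaluated it in three cases. Disjoint gates give a ball, the family of all gates gives a box, and gates with private partners give a ball cut by a slab.

For other families, generic chaining determines $\Gamma(T)$ only up to a constant factor, and the gap between ball and box is itself a constant factor. Li et al. asked for a sharp variational formula, for the reliability threshold of composed circuits, and for universality in the entry law. This paper answers all three questions (Table 1).

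**Table 1.** Reliability thresholds for random dictionaries.

| Setting | Previously | Here |
|---|---|---|
| Arbitrary gate family | Order, by chaining | Sharp formula (1) |
| Bounded fan-in | Three explicit families | Entropy formula for all families |
| Several layers | Sufficient width | Sharp width |
| Non-Gaussian entries | One-gate tails, sufficient width | Sharp width for finitely many gate types |

The three known shapes are intersections of constraints $\|v_A\|\le\rho_A$, where $A$ is a set of wires. The ball constrains whole tuples, and the box constrains single wires. No other kind of constraint is ever needed. Put
$$M(T)=\inf_\rho\ \max_{t\in T}\ \sup\{\langle t,v\rangle:\|v_A\|\le\rho_A\text{ for all }A\},\tag{1}$$
where the infimum is over radii that pass the union bound $\sum_A2^{|A|}e^{-\rho_A^2/2}\le\frac12$. We prove that every finite $T\subset\mathbb R^m$ satisfies
$$|\Gamma(T)-M(T)|\le11\max_{t\in T}\|t\|_1 .$$
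The width of a circuit is then $\max_\kappa\kappa M(T_\kappa)^2$, where $T_\kappa$ collects the gates that read a stream of at least $\kappa$ active directions.

**Results.** Every convex set of Gaussian measure at least $1/2$, enlarged by a fixed cube, contains a body certified by one union bound (Theorem 3.1). This gives the formula for suprema and their quantiles (Theorem 4.1) and subgaussian comparison with constant one (Corollary 4.2). For bounded fan-in the formula has an entropy form, which reduces every family to a generalized random energy model (Theorem 5.1 and Proposition 5.2). The width law is Theorem 6.1.

**Previous work.** Models of superposition are due to Elhage et al. (2022), Hänni et al. (2024) and Adler and Shavit (2024). Garg et al. (2026), Ivanitskiy et al. (2026) and Vompa (2026) bound the width needed for feature recovery. We use the model and the exact read law of Li et al. (2026).

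The majorizing measure theorem (Talagrand, 1987) covers the event that a Gaussian supremum exceeds a large multiple of its mean by half-spaces of small total measure. It also gives subgaussian comparison up to a universal factor, which van Handel (2025) extends to the convex order. Here the factor is replaced by an additive term.

The counting scheme of Section 3 adapts the minimum-fragment method of Park and Pham (2024). Locating a fragment among the largest coefficients of a witness follows Bednorz, Martynek and Meller (2022). The closest result is the sharp selector theorem of Pham (2024). It concerns nonnegative weights on Bernoulli variables and trades relative accuracy for a change of density. Our argument treats signed weights and all levels of a Gaussian at once, and its cover costs no more than the failure probability.

Bolthausen and Kistler (2006) reduced Gaussian models on product sets to the generalized random energy model of Derrida (1985). Section 5 does this for the maximum over an arbitrary family of tuples. It uses spread measures (Talagrand, 2010) and the chain decomposition of Fujishige (1980). The universality step is the smooth-maximum Lindeberg argument of Chatterjee (2005).

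## 2 Model and certificates

Let $E=[e_1|\cdots|e_m]\in\mathbb R^{d\times m}$. The entries of $\sqrt d\,E$ are independent copies of a fixed centered sub-Gaussian variable of variance one. We write $\|\cdot\|$ for the Euclidean norm, $Q=[-1,1]^m$ for the cube, and $h_P$ for the support function of a set $P$. Gaussian concentration, Sudakov minoration and the Efron–Stein inequality are used as in Boucheron et al. (2013).

**Circuits and streams.** Fix a feedforward circuit of nonconstant threshold gates on $m$ wires, an evaluation schedule and an input. Random inputs independent of $E$ are handled by conditioning. Let $x\in\{0,1\}^m$ be the true wire values.

The stream starts as the sum of the active input directions. Each gate that outputs one adds its direction once, and nothing is erased. Number the active wires $1,2,\dots$ in order of writing, and put $u_\kappa=e_1+\dots+e_\kappa$.

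Gate $\gamma$ has weights $a_\gamma\in\mathbb R^m$ and bias $\theta_\gamma\ne\langle a_\gamma,x\rangle$. On stream $u$ it outputs $\mathbf 1\{\langle Ea_\gamma,u\rangle>\theta_\gamma\}$. In an error-free run it reads $u_{k_\gamma}$, and its active inputs lie in $[k_\gamma]$. Put $k=\min k_\gamma\ge1$ and $K=\max k_\gamma$. A single layer has $k=K$.

**Loads and errors.** Define the load of a gate, the interference vector and the largest normalized interference by
$$t_\gamma=\frac{a_\gamma}{\theta_\gamma-\langle a_\gamma,x\rangle},\qquad \Delta(\kappa)=E^\top u_\kappa-\mathbf 1_{[\kappa]},\qquad Z=\max_\gamma\langle t_\gamma,\Delta(k_\gamma)\rangle .$$
Let $X$ count the wrong gates. Until the first error, the score of $\gamma$ is $\langle a_\gamma,x\rangle+\langle a_\gamma,\Delta(k_\gamma)\rangle$. Hence
$$\{Z<1\}\subseteq\{X=0\}\subseteq\{Z\le1\}.\tag{2}$$
Put $W=\max\|t_\gamma\|_1$. Since the gates are nonconstant, $W\ge1$.

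**Definition 2.1 (Certificates).** A *$\delta$-certificate* assigns a radius $\rho_A\in(0,\infty]$ to each nonempty $A\subseteq[m]$ so that
$$\sum_A2^{|A|}e^{-\rho_A^2/2}\le\delta .$$
Its body is $P_\rho=\{v:\|v_A\|\le\rho_A\text{ for all }A\}$. The *price* of a finite set $T$ is $M_\delta(T)=\inf_\rho\max_{t\in T}h_{P_\rho}(t)$, with the infimum over $\delta$-certificates. Thus $M=M_{1/2}$.

A centered random vector $V$ is *1-subgaussian* if $\mathbb P(|\langle w,V\rangle|\ge s)\le2e^{-s^2/2}$ for all unit vectors $w$ and all $s\ge0$. Its coordinates may be dependent.

## 3 The certificate theorem

**Theorem 3.1 (Certificates are complete).** *Let $0<\delta\le1/2$, and let $\Omega\subseteq\mathbb R^m$ be closed and convex with $\mathbb P(G\in\Omega)\ge1-\delta$.*

1. *Every $\delta$-certificate satisfies $\mathbb P(G\in P_\rho+Q)\ge1-\delta$.*
2. *Some $\delta$-certificate satisfies $P_\rho\subseteq\Omega+10Q$.*
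3. *Every 1-subgaussian $V$ satisfies $\mathbb P(V\in\Omega+10Q)\ge1-\delta$.*

The proof rests on a deterministic lemma. Between a safe lattice point and a sufficiently unsafe one, it finds an unsafe point from which the safe point has a short description. For $x,v\in\mathbb Z^m$, let $[x,v]$ be the set of lattice points whose coordinates lie between those of $x$ and $v$.

**Lemma 3.2 (Few predecessors).** *Let $f(z)=\max_{(t,c)}(\langle t,z\rangle-c)$, over a finite set of pairs $(t,c)\in\mathbb R^m\times\mathbb R$. For $z\in\mathbb Z^m$ and $j\ge1$ there are sets $\mathcal N_j(z)$, each of at most $4^{j-1}$ lattice points at $\ell_1$ distance $j$ from $z$, with the following property.*

*Suppose that $x,v\in\mathbb Z^m$, that $f(x)\le0$, and that $\langle t,v\rangle-c>\|t\|_1$ for one of the pairs. Then some $z\in[x,v]$ and $j\ge1$ satisfy $f(z)>0$ and $x\in\mathcal N_j(z)$.*

**Proof.** Let $t_1^*\ge t_2^*\ge\cdots$ be the numbers $|t_i|$ in decreasing order, followed by zeros. Define
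$$f_j(z)=\max_{(t,c)}\bigl(\langle t,z\rangle-c-t_1^*-\dots-t_j^*\bigr),$$
so that $f=f_0\ge f_1\ge\cdots$. For each $(z,j)$ fix one maximizing pair $(t,c)$. Let $\mathcal N_j(z)$ consist of the lattice points $x$ such that $\|z-x\|_1=j$ and
$$\operatorname{sign}(z_i-x_i)\,t_i>t_j^*\quad\text{whenever }z_i\ne x_i.\tag{3}$$
At most $j-1$ coordinates have $|t_i|>t_j^*$, and (3) fixes the direction of the move in each. Counting the ways to distribute $j$ unit steps gives $|\mathcal N_j(z)|\le\binom{2j-2}{j}\le4^{j-1}$.

Given $x$ and $v$, put
$$g_j=\max\{f_j(z):z\in[x,v],\ \|z-x\|_1\le j\}.$$
Then $g_0\le0$, and $g_j>0$ for $j\ge\|v-x\|_1$. Take the least $j$ with $g_j>0$, a maximizer $z$, and the pair $(t,c)$ fixed for $(z,j)$. We have $f(z)\ge f_j(z)>0$. Also $\|z-x\|_1=j$, since otherwise $g_{j-1}\ge f_{j-1}(z)>0$.

If $z_i\ne x_i$, move coordinate $i$ of $z$ one step toward $x_i$. The resulting point $z'$ competes in $g_{j-1}$, so
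$$0\ge f_{j-1}(z')\ge f_j(z)+t_j^*-\operatorname{sign}(z_i-x_i)\,t_i .$$
Since $f_j(z)>0$, this is (3). ∎

**Proof of Theorem 3.1.** Let $\varphi$ be the standard normal density. For part 1, put $G'_i=\operatorname{sign}(G_i)(|G_i|-1)_+$. Then
$$\mathbb Ee^{G_i'^2/2}=\mathbb P(|G_i|\le1)+2\varphi(1)<2 .$$
Markov's inequality gives $\mathbb P(\|G'_A\|>\rho_A)\le2^{|A|}e^{-\rho_A^2/2}$. Sum over $A$ and use $G-G'\in Q$.

For parts 2 and 3, first fix finitely many inequalities $\langle t,v\rangle\le\theta$ that hold on $\Omega$.

*Step 1: rounding.* Let $\xi$ be the lattice point nearest to $G/4$. Write $q(n)=\mathbb P(\xi_1=n)$ and $q(z)=\prod_iq(z_i)$. Apply Lemma 3.2 to the pairs $(t,c)$ with $c=(\theta+2\|t\|_1)/4$. If $G\in\Omega$, then $f(\xi)\le0$. Hence $\mathbb P(f(\xi)>0)\le\delta$.

We need two estimates:
$$q(n+1)\le q(n)/8\quad(n\ge0),\qquad 4e^{-8n^2}\le8^{-n}q(n)\quad(n\ge1).\tag{4}$$
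The first follows from $q(1)<0.023$, $q(0)>0.95$, and $\varphi(s+4)\le e^{-8}\varphi(s)$ for $s\ge0$. For the second, convexity of $\varphi$ on $[4n-2,4n-1]$ gives
$$q(n)\ge\varphi(4n-\tfrac32)=e^{-8n^2}\frac{e^{6n-9/8}}{\sqrt{2\pi}}\ge4\cdot8^ne^{-8n^2}.$$

*Step 2: patterns.* For lattice points $x,z$, define the pattern $y=y(x,z)$ by $y_i=4z_i$ if $z_i(z_i-x_i)>0$, and $y_i=0$ otherwise. Give it the cost $\omega(y)=4^{|\operatorname{supp}y|}e^{-\|y\|^2/2}$. We claim that
$$q(x)\,\omega(y(x,z))\le8^{-\|z-x\|_1}q(z).\tag{5}$$
Both sides factor over coordinates, so consider one coordinate.

- If $z_i(z_i-x_i)\le0$, then $|x_i|=|z_i|+|z_i-x_i|$, and the first estimate in (4) applies.
- Otherwise $z_i\ne0$, and (4) gives $q(x_i)\cdot4e^{-8z_i^2}\le8^{-|x_i|-|z_i|}q(z_i)\le 8^{-|z_i-x_i|}q(z_i)$.

*Step 3: a cheap list.* For $x$ with $f(x)\le0$, let $\mathcal Y(x)$ be the set of patterns $y(x,z)$ such that $f(z)>0$ and $x\in\mathcal N_j(z)$ for some $j$. By (5),
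$$\sum_{x:f(x)\le0}q(x)\sum_{y\in\mathcal Y(x)}\omega(y)\le\sum_{z:f(z)>0}q(z)\sum_{j\ge1}4^{j-1}8^{-j}\le\frac\delta4 .$$
The weights $q(x)$ on the left sum to at least $1/2$. We can therefore fix $x$ with $f(x)\le0$ whose list $\mathcal Y=\mathcal Y(x)$ has total cost at most $\delta/2$. In particular $0\notin\mathcal Y$.

*Step 4: the list covers.* Suppose that $v\in\mathbb R^m$ satisfies
$$\langle t,v\rangle>\theta+10\|t\|_1\tag{6}$$
for one of the fixed inequalities. For $i\in\operatorname{supp}t$, round $v_i/4$ toward $x_i$ to an integer $v_i'$. Put $v_i'=x_i$ elsewhere. Then
$$\langle t,v'\rangle\ge\tfrac14\langle t,v\rangle-\|t\|_1>c+\|t\|_1 .$$
Lemma 3.2 supplies $z\in[x,v']$ with $y=y(x,z)\in\mathcal Y$. If $y_i>0$, then $x_i<z_i\le v_i'\le v_i/4$, so $v_i\ge y_i$. Likewise $y_i<0$ implies $v_i\le y_i$. With $A=\operatorname{supp}y\subseteq\operatorname{supp}t$, we obtain
$$\|v_A\|\ge\|y\|\qquad\text{and}\qquad\langle y,v\rangle\ge\|y\|^2.\tag{7}$$

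Let $r_A$ be the least norm of a pattern in $\mathcal Y$ with support $A$, or $\infty$ if there is none. Put $\rho_A^2=r_A^2-|A|$, which is positive because $r_A^2\ge16|A|$. Since $2\sqrt e<4$, these radii form a $\delta$-certificate.

By the first inequality in (7), no point of $P_\rho$ satisfies (6). By the second, $V$ satisfies some inequality (6) with probability at most $\sum_{y\in\mathcal Y}2e^{-\|y\|^2/2}\le\delta$.

*Step 5: all inequalities.* Take a dense sequence in the set of pairs $(t,\theta)$ valid on $\Omega$. Let $\Omega_n$ be the set of points that satisfy (6) for none of the first $n$ pairs. By separation, $\Omega_n$ decreases to $\Omega+10Q$. Step 4 gives $\mathbb P(V\in\Omega_n)\ge1-\delta$, which proves part 3.

Step 4 also gives certificates $\rho^{(n)}$ with $P_{\rho^{(n)}}\subseteq\Omega_n$. A subsequence converges coordinatewise in $[0,\infty]$ to a $\delta$-certificate $\rho$. Every $v$ with $\|v_A\|<\rho_A$ for all $A$ lies in every $\Omega_n$. Taking the closure proves part 2. ∎

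Each half-space $\{\langle y,v\rangle\ge\|y\|^2\}$ is an auxiliary threshold gate on a subset of the inputs of an original gate. Up to the cube, reliability of a family is therefore an expected-count criterion for a second family.

## 4 Suprema: the sharp constant

Let $\Gamma_\delta(T)$ be the least $s$ with $\mathbb P(\max_{t\in T}\langle t,G\rangle>s)\le\delta$.

**Theorem 4.1 (Variational law).** *Let $T\subset\mathbb R^m$ be finite and nonempty, with $\|t\|_1\le W$ on $T$. For every $0<\delta\le1/2$,*
$$M_\delta(T)-10W\le\Gamma_\delta(T)\le M_\delta(T)+W .$$
*Moreover,*
$$M(T)-11W\le\Gamma(T)\le M(T)+2W .$$

**Proof.** Theorem 3.1(1) gives the upper bound on $\Gamma_\delta$. Part 2, applied to $\Omega=\{v:h_T(v)\le\Gamma_\delta(T)\}$, gives the lower bound. The function $h_T$ is $W$-Lipschitz, so $\operatorname{Var}h_T(G)\le W^2$. Its mean and median therefore differ by at most $W$. ∎

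The formula is sharp to first order whenever $W=o(\Gamma(T))$, with no assumption of symmetry or bounded support. For example, it determines the expected maximum Gaussian weight over any family of $r$-element sets to within $11r$.

Let $b(T)=\mathbb E\max_{t\in T}\sum_it_i\epsilon_i$, where the $\epsilon_i$ are independent uniform signs.

**Corollary 4.2 (Comparison with constant one).** *There is an absolute constant $C$ such that every 1-subgaussian $V$ and every finite $T$ satisfy*
$$\mathbb E\max_{t\in T}\langle t,V\rangle\le\Gamma(T)+C\,b(T).$$

**Proof.** First suppose that $\|t\|_1\le W$ on $T$. Gaussian concentration and Theorem 3.1(3) give
$$\mathbb P\bigl(h_T(V)>\Gamma(T)+(10+s)W\bigr)\le e^{-s^2/2}\qquad(s\ge\sqrt{2\log2}).$$
Integration yields $\mathbb Eh_T(V)\le\Gamma(T)+12W$.

For general $T$ we use two published theorems, with an absolute constant $L$.

- Each $t\in T$ splits as $t'+t''$ so that $\|t'\|_1\le Lb(T)$ and the set $T''$ of second parts has $\Gamma(T'')\le Lb(T)$ (Bednorz and Latała, 2014).
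- Every finite $T''$ satisfies $\mathbb Eh_{T''}(V)\le L\Gamma(T'')$ (Talagrand, 1987; see van Handel, 2025, Theorem 1.1).

The set $T'$ of first parts has $\Gamma(T')\le\Gamma(T)+\Gamma(T'')$. Apply the first paragraph to $T'$ and add the bound for $T''$. ∎

The order of both error terms is attained. For $T=\{\pm1\}^m$ we have $W=b(T)=m$ and $\Gamma(T)=m\sqrt{2/\pi}$. A vector of independent signs has supremum $m$. Every certificate body contains $Q$, so $M(T)\ge m$ as well.

## 5 Bounded fan-in: the entropy law

Let $\mathcal F$ be a nonempty family of $r$-tuples of distinct wires, and let $a\in\mathbb R^r$ have nonzero entries. Write $\Gamma(\mathcal F,a)=\mathbb E\max_{I\in\mathcal F}\langle a,G_I\rangle$. For a nonnegative function $H$ on the subsets of $[r]$, put
$$h(H,a)=\max\{\langle a,v\rangle:\|v_A\|^2\le2H(A)\text{ for all }A\subseteq[r]\}.$$
For a law $\mu$ on $\mathcal F$, let $H_\mu(A)$ be the Shannon entropy of the subtuple $I_A$. Let $H^\infty_\mu(A)=-\log\max_i\mu(I_A=i)$ be its min-entropy. Call $\mu$ *$L$-flat* if $H_\mu\le H_\mu^\infty+L$.

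**Theorem 5.1 (Entropy law).** *Put $\ell=\log\log(16|\mathcal F|)$ and*
$$\Lambda(\mathcal F,a)=\max_\mu h(H^\infty_\mu,a).$$
*There are constants $C_r,L_r$ depending only on $r$ such that*
$$|\Gamma(\mathcal F,a)-\Lambda(\mathcal F,a)|\le C_r\|a\|_1\sqrt\ell .$$
*The same bound holds with $\Lambda$ replaced by the maximum of $h(H_\mu,a)$ over $L_r\ell$-flat laws. For fixed $a$, the relative error tends to zero as $|\mathcal F|\to\infty$.*

*Proof sketch.* A vector allowed by the min-entropies, slightly shrunk and placed on a random tuple, passes any certificate with positive probability. Conversely, the law of the Gaussian maximizer, conditioned on its rounded values, has the required min-entropies. The full proof is in Appendix A.

For fixed $v$ the constraints on $\mu$ are linear. Hence one linear program for each integer vector $v$ with $\|v\|^2\le2\log|\mathcal F|$ computes $\Lambda$ to within $\|a\|_1$. Shannon entropy is submodular, so the second form of the theorem can be evaluated in closed form.

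**Proposition 5.2 (Chain formula).** *Let $H$ be nondecreasing and submodular, with $H(\emptyset)=0$. Start with $A_0=\emptyset$. Until $[r]$ is reached, choose $A_j\supsetneq A_{j-1}$ to minimize $(H(A_j)-H(A_{j-1}))/\|a_{A_j\setminus A_{j-1}}\|^2$. Then*
$$h(H,a)=\sum_j\|a_{A_j\setminus A_{j-1}}\|\sqrt{2\bigl(H(A_j)-H(A_{j-1})\bigr)}.\tag{8}$$

The proof is in Appendix A. The right side of (8) is the first-order maximum of a generalized random energy model whose levels are the steps of the chain.

**Regular families.** Call $\mathcal F$ regular if its uniform law projects to the uniform law on each set of subtuples $\mathcal F_A$. Orbits of permutation groups are regular. The uniform law then maximizes every min-entropy at once, so $\Lambda$ equals (8) with $H(A)=\log|\mathcal F_A|$.

For the $N$ edges of a biregular bipartite graph with sides of sizes $n_1\le n_2$, and $a=(1,1)$, this gives
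$$\Lambda=\begin{cases}2\sqrt{\log N},&N\le n_1^2,\\[2pt] \sqrt{2\log n_1}+\sqrt{2\log(N/n_1)},&N\ge n_1^2.\end{cases}$$
A matching gives the ball, a complete bipartite graph gives the box, and a union of stars gives the private-partner formula of Li et al. In general, a regular family has the ball value $\Lambda=\|a\|\sqrt{2\log|\mathcal F|}$ exactly when
$$\frac{\log|\mathcal F_A|}{\|a_A\|^2}\ge\frac{\log|\mathcal F|}{\|a\|^2}\quad\text{for every nonempty }A .$$

## 6 Circuits: the width law

Let $T_\kappa=\{t_\gamma:k_\gamma\ge\kappa\}$, and define
$$d^*=\max_{1\le\kappa\le K}\kappa\,M(T_\kappa)^2 .$$

**Theorem 6.1 (Width law).** *Consider a sequence of circuits and inputs with $d/(W^2K)\to\infty$, in either of two settings.*

- **(G)** *The dictionary is Gaussian. Wiring, depth, fan-in, weights and biases are arbitrary.*
- **(S)** *The dictionary has any fixed sub-Gaussian entry law, and $k\to\infty$. Fan-in is bounded, and weights and biases come from a fixed finite set. Wiring and depth are arbitrary.*

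*Then, for each fixed $\varepsilon\in(0,1)$,*
$$d\ge(1+\varepsilon)d^*\ \Longrightarrow\ \mathbb P(X=0)\to1,\qquad d\le(1-\varepsilon)d^*\ \Longrightarrow\ \mathbb P(X=0)\to0 .$$

*Proof sketch.* Group the gates into epochs during which the activity changes by a factor $1+\eta$. The interference of a gate is a conditional expectation of its interference at the end of the epoch. Doob's inequality then reduces each epoch to one layer, and the errors are summable over epochs. The full proof is in Appendix B.

For finitely many gate types, the hypothesis reads $d/K\to\infty$. In this case $T_\kappa$ is a union of boundedly many classes, each consisting of one load vector placed on a family of tuples. By Gaussian concentration, $\Gamma(T_\kappa)$ is within $O(1)$ of the largest class supremum. So $M(T_\kappa)$ may be replaced by the largest value of $\Lambda$ over the classes.

**Corollary 6.2 (Universal conjunction).** *Let $k\to\infty$ and $n/k\to\infty$, with $k$ of $n$ inputs active. Put $\lambda_1=\sqrt{2\log k}$ and $\lambda_0=\sqrt{2\log n}$. Use weights $(1,1)$ and bias $3/2$. For every sub-Gaussian entry law, the following thresholds are sharp among widths with $d/K\to\infty$.*

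1. *All pairwise conjunctions of the inputs: $4k(\lambda_1+\lambda_0)^2$.*
2. *That layer followed by all pairwise conjunctions of its outputs: $4k^2(\lambda_1+\lambda_0)^2$.*

**Proof.** The classes with zero, one and two active inputs are regular and have loads $\frac23(1,1)$, $2(1,1)$ and $-2(1,1)$. By (8), their first-order suprema are $\frac43\lambda_0$, $2(\lambda_1+\lambda_0)$ and $4\lambda_1$. The middle value is the largest. In the second layer both levels are multiplied by $\sqrt2+o(1)$, and the activity is $k+\binom k2\sim k^2/2$. ∎

Part 1 includes the Rademacher question of Li et al. When $\log k=o(\log n)$, part 2 gives $8k^2\log n$, whereas their sufficient write budget evaluates to $32k^2\log n$.

## 7 Discussion

A union bound loses a constant when it is taken over the gates. Taken over suitable subsets of their inputs, it loses nothing to first order. Depth enters only through the activity of the stream, since $d^*$ is a maximum of one-layer widths.

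The width law concerns the probes $Ea_\gamma$ on a random dictionary, and does not optimize over dictionaries or readouts. Erasing wires breaks the martingale argument. The additive error in Theorem 4.1 is too large to resolve critical windows. When $\Gamma(T)=O(W)$, as for the cube, the theorem does not determine the leading constant.

## References

- M. Adler and N. Shavit (2024). On the complexity of neural computation in superposition. arXiv:2409.15318.
- W. Bednorz and R. Latała (2014). On the boundedness of Bernoulli processes. *Ann. of Math.* 180.
- W. Bednorz, R. Martynek and R. Meller (2022). The suprema of selector processes with the application to positive infinitely divisible processes. arXiv:2212.14636.
- E. Bolthausen and N. Kistler (2006). On a nonhierarchical version of the generalized random energy model. *Ann. Appl. Probab.* 16.
- S. Boucheron, G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.
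- S. Chatterjee (2005). A simple invariance theorem. arXiv:math/0508213.
- B. Derrida (1985). A generalization of the random energy model which includes correlations between energies. *J. Physique Lett.* 46.
- N. Elhage et al. (2022). Toy models of superposition. arXiv:2209.10652.
- S. Fujishige (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.* 5.
- N. Garg, J. Kleinberg and K. Peng (2026). How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246.
- R. van Handel (2025). On the subgaussian comparison theorem. arXiv:2512.18588.
- K. Hänni, J. Mendel, D. Vaintrob and L. Chan (2024). Mathematical models of computation in superposition. arXiv:2408.05451.
- M. Ivanitskiy, J. Jasper, E. King and D. Mixon (2026). Towards a mathematical theory of superposition. arXiv:2608.27540.
- X. Li, L. Lin, D. Shi, J. Jiang, J. Gao and A. Han (2026). The ball and the box: two geometries of computation in superposition. arXiv:2610.11744.
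- J. Park and H. T. Pham (2024). On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes. *Ann. of Math.* 199.
- H. T. Pham (2024). A sharp version of Talagrand's selector process conjecture, with applications to rounding fractional covers and Bernoulli Sudakov minoration. arXiv:2412.03540.
- M. Talagrand (1987). Regularity of Gaussian processes. *Acta Math.* 159.
- M. Talagrand (2010). Are many small sets explicitly small? *Proc. STOC*.
- E. Vompa (2026). High-probability guarantees for linear accessibility in feature superposition. arXiv:2609.09556.

# Appendix

## A Proofs for the entropy law

For $u\ge0$, put $v^{(u)}_l=\operatorname{sign}(v_l)(|v_l|-u)_+$. Every nonzero coordinate satisfies $(v_l^{(u)})^2\le v_l^2-u^2$. Shrinking by $u=\sqrt{2L}$ therefore shows that
$$H'\le H+L\quad\Longrightarrow\quad h(H',a)\le h(H,a)+\sqrt{2L}\,\|a\|_1.\tag{A.1}$$

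### A.1 Proof of Theorem 5.1

*Lower bound.* Fix $\mu$, a vector $v$ attaining $h(H_\mu^\infty,a)$, and a $\frac12$-certificate $\rho$. Put $v'=v^{(u)}$ with $u=\sqrt{2\log r}$. Draw $I$ from $\mu$, and define $V\in\mathbb R^m$ by $V_{I_l}=v_l'$, with zeros elsewhere.

Fix a nonempty $B\subseteq[m]$. If $\|V_B\|>\rho_B$, then the set $A=\{l:v_l'\ne0,\ I_l\in B\}$ satisfies
$$2H_\mu^\infty(A)\ge\|v_A\|^2>\rho_B^2+2|A|\log r .$$
For such an $A$, each value of $I_A$ has probability at most $r^{-|A|}e^{-\rho_B^2/2}$. The pair $(A,I_A)$ is specified by a subset of $B$ and an injection of that subset into $[r]$. Summing over these choices gives
$$\mathbb P(\|V_B\|>\rho_B)\le2^{|B|}e^{-\rho_B^2/2}.$$
Thus $V\in P_\rho$ for some $I\in\mathcal F$. Since $\rho$ was arbitrary, the price of the family is at least $\langle a,v'\rangle$. Theorem 4.1 gives
$$\Gamma(\mathcal F,a)\ge\Lambda(\mathcal F,a)-\bigl(11+\sqrt{2\log r}\bigr)\|a\|_1 .$$

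*Upper bound.* Let $I^*$ maximize $\langle a,G_I\rangle$, and put $R=\sqrt{2\log(8r|\mathcal F|)}$. The median of the maximum is at least $\Gamma-\|a\|_1$. Hence, with probability at least $1/4$, the maximum is at least this value and every coordinate used by $\mathcal F$ has modulus at most $R$.

Round $G_{I^*}$ toward zero to an integer vector. By the pigeonhole principle, the result equals one fixed vector $v$ on a subevent of probability $p\ge\frac14(2R+1)^{-r}$. This vector has $\langle a,v\rangle\ge\Gamma-2\|a\|_1$. Let $\mu$ be the law of $I^*$ conditioned on the subevent. Then
$$\mu(I_A=i)\le p^{-1}\,\mathbb P\bigl(|G_{i_l}|\ge|v_l|\text{ for all }l\in A\bigr)\le p^{-1}e^{-\|v_A\|^2/2}.$$
So $v$ is feasible for $H_\mu^\infty+\log(1/p)$. Since $\log(1/p)=O_r(\ell)$, (A.1) gives the upper bound.

*Flat laws.* By (A.1), every $L$-flat law has $h(H_\mu,a)\le\Lambda+\sqrt{2L}\|a\|_1$.

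Conversely, let $\mu$ attain $\Lambda$. The tuples of mass at least $1/(2|\mathcal F|)$ carry at least half of the mass. Classify these tuples $i$ by the integers $n_A=\lfloor-\log\mu(I_A=i_A)\rfloor$, for $A\subseteq[r]$. Some class has mass $p\ge\frac12(1+\log(2|\mathcal F|))^{-2^r}$. Let $\nu$ be $\mu$ conditioned on that class.

Under $\nu$, the subtuple $I_A$ takes at most $e^{n_A+1}$ values, each with probability at most $e^{-n_A}/p$. Hence $\nu$ is $(1+\log(1/p))$-flat. Also $H_\mu^\infty\le H_\nu^\infty+\log(1/p)\le H_\nu+\log(1/p)$. Again $\log(1/p)=O_r(\ell)$, and (A.1) proves the second form.

*Relative error.* Some position takes at least $|\mathcal F|^{1/r}$ values. A law that makes this position uniform gives $\Lambda\ge\min_l|a_l|\sqrt{(2/r)\log|\mathcal F|}$, which dominates $\sqrt\ell$. ∎

### A.2 Proof of Proposition 5.2

Put $B_j=A_j\setminus A_{j-1}$ and $\tau_j=\sqrt{2(H(A_j)-H(A_{j-1}))}/\|a_{B_j}\|$. The set $A_{j+1}$ competes at step $j$, so $\tau_j\le\tau_{j+1}$. Define $v_l^*=\tau_ja_l$ for $l\in B_j$. Minimality and then submodularity give
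$$\|v_A^*\|^2\le2\sum_j\bigl[H(A_{j-1}\cup(A\cap B_j))-H(A_{j-1})\bigr]\le2\sum_j\bigl[H(A\cap A_j)-H(A\cap A_{j-1})\bigr]=2H(A).$$
Thus $v^*$ is feasible, and its constraints on the sets $A_j$ are tight.

Let $v$ be any feasible vector. It vanishes on the blocks with $\tau_j=0$. On the other blocks, $a_l(v_l-v_l^*)\le(v_l^2-v_l^{*2})/(2\tau_j)$. The partial sums $\|v_{A_j}\|^2-\|v^*_{A_j}\|^2$ are nonpositive, and $1/\tau_j$ is nonincreasing. Summation by parts gives $\langle a,v\rangle\le\langle a,v^*\rangle$, and the latter is (8). ∎

## B Proofs for circuits

In setting (S), constants may depend on the entry law, the fan-in bound and the finite set of weights and biases. In setting (G) they are absolute. We write $\|\cdot\|_{L^2}$ for the root mean square of a random variable.

### B.1 One layer

**Lemma B.1.** *Let $T$ be a nonempty set of loads, or the negative of one. Let $S\subseteq[m]$ have size $\kappa\ge1$, and put*
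$$Y=\sqrt d\,\max_{t\in T}\langle t,E^\top E\mathbf 1_S-\mathbf 1_S\rangle,\qquad\Gamma=\Gamma(T).$$
*Then*
$$\|Y-\sqrt\kappa\,\Gamma\|_{L^2}\le C\sqrt\kappa\,(W+\vartheta\Gamma).$$
*In setting (G), $\vartheta=d^{-1/2}$. In setting (S), $\vartheta=((1+\Gamma^2)/d)^{1/6}+\kappa^{-1/2}$, provided that $1+\Gamma^2\le d/C$.*

**Proof in setting (G).** The exact read law (Li et al., 2026, Theorem 3.1) states that
$$E^\top E\mathbf 1_S\overset d=\chi\mathbf 1_S+\sqrt{\kappa\chi/d}\,(G-\bar G\mathbf 1_S).$$
Here $\chi\sim\chi_d^2/d$ is independent of $G$, and $\bar G$ is the average of $G$ over $S$. In this representation,
$$\bigl|Y-\sqrt{\kappa\chi}\,h_T(G)\bigr|\le W\bigl(\sqrt{\kappa\chi}\,|\bar G|+\sqrt d\,|\chi-1|\bigr).$$
The right side has $L^2$ norm at most $(1+\sqrt2)W$. Moreover, $\|\sqrt\chi\,h_T(G)-\Gamma\|_{L^2}\le W+\Gamma\sqrt{2/d}$, because $\operatorname{Var}h_T(G)\le W^2$ and $|\sqrt\chi-1|\le|\chi-1|$. ∎

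**Proof in setting (S).** The entries of the loads lie in a fixed finite set. Thus $W$ is bounded, and distinct loads are separated by a fixed positive distance. Sudakov minoration gives $L:=\log(2|T|)\le C(1+\Gamma^2)$.

For a row $y$ of $\sqrt d\,E$, put
$$U_t=\frac{\langle t,y\rangle\langle\mathbf 1_S,y\rangle-\langle t,\mathbf 1_S\rangle}{W\sqrt\kappa}.$$
Then $Y/(W\sqrt\kappa)$ is the largest coordinate of $d^{-1/2}$ times a sum of $d$ independent copies of $U$. Each $U_t$ is a centered product of two variables with bounded sub-Gaussian norms, so $\mathbb Ee^{c|U_t|}\le2$ for a constant $c>0$. Expanding fourth moments gives
$$\operatorname{Cov}(U_s,U_t)=\frac{\kappa\langle s,t\rangle+\langle s,\mathbf 1_S\rangle\langle t,\mathbf 1_S\rangle+(\mathbb Ey_1^4-3)\sum_{i\in S}s_it_i}{W^2\kappa}=\frac{\langle s,t\rangle}{W^2}+O(1/\kappa).$$

Replace the rows one at a time by independent copies of $(\langle t,G\rangle/W)_{t\in T}$ inside the smooth maximum $F(z)=\beta^{-1}\log\sum_te^{\beta z_t}$. This function is within $L/\beta$ of the maximum.

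Put $\lambda=\beta/\sqrt d$. Adding one row to the others changes $F$ by $\beta^{-1}\log\pi(e^{\lambda U})$, where $\pi$ denotes the average under a probability measure on $T$ independent of that row. Taylor's theorem and Jensen's inequality give
$$\Bigl|\log\pi(e^{\lambda U})-\lambda\pi(U)-\tfrac12\lambda^2\operatorname{Var}_\pi U\Bigr|\le2\lambda^3\,\pi(|U|^3e^{\lambda|U|})\,\pi(e^{\lambda|U|}).$$
For $\lambda\le c/4$, the right side has expectation $O(\lambda^3)$ by Cauchy–Schwarz. The same holds for a Gaussian row. The first-order terms have mean zero, and the means of the second-order terms differ by $O(\lambda^2/\kappa)$. All $d$ replacements therefore change $\mathbb EF$ by $O(\beta/\kappa+\beta^2/\sqrt d)$.

Also $|\beta^{-1}\log\pi(e^{\lambda U})|\le d^{-1/2}\pi(|U|e^{\lambda|U|})$, so the Efron–Stein inequality gives $\operatorname{Var}F=O(1)$.

Choose $\beta=\min\{(L\sqrt d)^{1/3},\sqrt{L\kappa}\}$. Then $\lambda\le(L/d)^{1/3}\le c/4$, and
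$$\Bigl\|\frac Y{W\sqrt\kappa}-\frac\Gamma W\Bigr\|_{L^2}\le C\Bigl(1+\sqrt L\,\bigl[(L/d)^{1/6}+\kappa^{-1/2}\bigr]\Bigr).$$
The bound on $L$ completes the proof. ∎

### B.2 Reads at different times

**Lemma B.2.** *Let $0\le\kappa_0<\kappa_1\le K$ and $\kappa=\kappa_1-\kappa_0$. Consider a set of gates with $\kappa_0\le k_\gamma\le\kappa_1$ and load set $T$. With the notation and proviso of Lemma B.1, for either fixed sign,*
$$\Bigl\|\Bigl(\sqrt d\,\max_\gamma\pm\langle t_\gamma,\Delta(k_\gamma)-\Delta(\kappa_0)\rangle-\sqrt\kappa\,\Gamma\Bigr)_+\Bigr\|_{L^2}\le2C\sqrt\kappa\,(W+\vartheta\Gamma).$$

**Proof.** For $\kappa_0\le s\le\kappa_1$, let $\mathcal G_s$ be generated by the columns with indices outside $(s,\kappa_1]$. The load $t_\gamma$ vanishes on $(k_\gamma,\kappa_1]$. Hence
$$\langle t_\gamma,\Delta(\kappa_1)-\Delta(k_\gamma)\rangle=\langle Et_\gamma,u_{\kappa_1}-u_{k_\gamma}\rangle$$
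has conditional mean zero given $\mathcal G_{k_\gamma}$.

Let $Y$ be the variable of Lemma B.1 for $\pm T$ and $S=(\kappa_0,\kappa_1]$. It follows that
$$\pm\sqrt d\,\langle t_\gamma,\Delta(k_\gamma)-\Delta(\kappa_0)\rangle\le\mathbb E[Y\mid\mathcal G_{k_\gamma}].$$
Apply Doob's $L^2$ inequality to the martingale $\mathbb E[Y-\sqrt\kappa\,\Gamma\mid\mathcal G_s]$, and use $\Gamma(-T)=\Gamma(T)$. ∎

### B.3 Proof of Theorem 6.1

Put $D=\max_\kappa\kappa\Gamma(T_\kappa)^2$. Theorem 4.1 gives
$$|\sqrt D-\sqrt{d^*}|\le11W\sqrt K=o(\sqrt d).$$
We first assume $D=O(d)$ and prove
$$Z=\sqrt{D/d}+o_{\mathbb P}(1).\tag{B.1}$$

Fix $\eta\in(0,1)$. Epoch $j\ge0$ consists of the gates with
$$K(1+\eta)^{-j-1}<k_\gamma\le K(1+\eta)^{-j}.$$
For a nonempty epoch, let $\kappa_j^-$ and $\kappa_j^+$ be its least and greatest activities, and let $\Gamma^{(j)}$ be the Gaussian supremum of its loads. These loads belong to $T_{\kappa_j^-}$, so $\kappa_j^+(\Gamma^{(j)})^2\le(1+\eta)D$. In setting (S) it follows that $1+(\Gamma^{(j)})^2=o(d)$, so the proviso of Lemma B.1 holds.

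*Upper bound.* Apply Lemma B.2 to each epoch with $\kappa_0=0$ and $\kappa_1=\kappa_j^+$. Write $\vartheta_j$ for the corresponding value of $\vartheta$. Then $\sqrt d\,Z\le\sqrt{(1+\eta)D}+R$, where
$$\mathbb ER^2\le C\sum_j\kappa_j^+\bigl(W^2+\vartheta_j^2(\Gamma^{(j)})^2\bigr)\le C_\eta W^2K+CD\sum_j\vartheta_j^2 .$$

- In setting (G) there are at most $K$ nonempty epochs, so $\sum_j\vartheta_j^2\le K/d\to0$.
- In setting (S) we have $\vartheta_j=O((\kappa_j^+)^{-1/6})$. Geometric summation gives $\sum_j\vartheta_j^2=O_\eta(k^{-1/3})\to0$.

In both settings $R=o_{\mathbb P}(\sqrt d)$.

*Lower bound.* Let $\kappa$ attain $D$, and let $J$ index the epoch interval that contains $\kappa$. The set $T_\kappa$ is covered by epochs $0,\dots,J$. Gaussian concentration gives
$$\Gamma(T_\kappa)\le\max_{j\le J}\Gamma^{(j)}+W\sqrt{2\log(J+1)} .$$
We have $\kappa\log(J+1)\le KJ(1+\eta)^{-J}\le K/\eta$. Also $\kappa_j^-\ge\kappa/(1+\eta)$ for every nonempty epoch $j\le J$. Some epoch therefore satisfies
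$$\sqrt{\kappa_j^-}\,\Gamma^{(j)}\ge\sqrt{D/(1+\eta)}-o(\sqrt d).$$

Taking both maxima over the gates of this epoch,
$$Z\ge\max_\gamma\langle t_\gamma,\Delta(\kappa_j^-)\rangle-\max_\gamma\bigl(-\langle t_\gamma,\Delta(k_\gamma)-\Delta(\kappa_j^-)\rangle\bigr).$$
By Lemma B.1, the first maximum is $\sqrt{\kappa_j^-/d}\,\Gamma^{(j)}+o_{\mathbb P}(1)$.

The second maximum is zero if $\kappa_j^+=\kappa_j^-$. Otherwise Lemma B.2 bounds it by $\sqrt{\eta\kappa_j^-/d}\,\Gamma^{(j)}+o_{\mathbb P}(1)$, since $\kappa_j^+-\kappa_j^-\le\eta\kappa_j^-$. In setting (S) this holds even for a short epoch: the second term of $\vartheta$ contributes $O(\Gamma^{(j)}/\sqrt d)=O(k^{-1/2})$. Hence
$$Z\ge\frac{1-\sqrt\eta}{\sqrt{1+\eta}}\sqrt{D/d}-o_{\mathbb P}(1).$$

Letting $\eta\to0$ proves (B.1). Together with (2), this gives both implications when $D=O(d)$.

*Widths far below the threshold.* Along a subsequence with $D/d\to\infty$, delete gates one at a time from the maximum defining $Z$, leaving the stream unchanged. Use the convention $\Gamma(\emptyset)=0$. A deletion lowers each $\Gamma(T_\kappa)$ by at most $W$, because $\mathbb E\langle t-t',G\rangle_+\le W$ for any two loads. It therefore lowers $\sqrt D$ by at most $W\sqrt K=o(\sqrt d)$.

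Stop when $D$ first falls below $4d$. The proof of (B.1) applies to the remaining gates and shows that their maximum tends to $2$ in probability. Thus $\mathbb P(Z\le1)\to0$, and (2) completes the proof. ∎
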